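# The A/B Testing Problem with Random Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm has $K$ ideas of unknown quality. It runs one round of Gaussian experiments with known noise and then takes a decision whose payoff is linear in the qualities. We ask how much a firm that minimizes maximum expected regret can gain by drawing its experimental design at random. We provide four results. First, in every such problem, a fixed design with $(2+o(1))\log K$ times the expected data does as well as a given random design. Second, this bound is attained, constant included, by an explicit sequence of decision problems. Third, we solve the problem of dividing a resource among separately tested ideas, in the limit where returns to scale approach one and the number of ideas is sufficiently large. Minimax regret sample sizes must follow a chi-square distribution with one degree of freedom, a mixture of Gaussian priors is least favorable, and fixed designs need an unbounded multiple of the data. Fourth, we translate these results into optimal budgets under linear costs.

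## 1 Introduction

Firms that run A/B tests must decide how many users to give to each idea. Azevedo, Mao, Montiel Olea, and Velez (2021) give two answers for a single idea. With a Gaussian prior, the value of data has a closed form, and it is typically convex for small samples and concave for large ones. Without a prior, the firm can minimize maximum regret, and a single nonrandom sample size is optimal.

There is a tension between these answers. Increasing returns to data favor concentrating users on a few ideas. Caution favors spreading them evenly, because any neglected idea might be the important one. A lottery over sample sizes can serve both purposes. With one idea the lottery is worthless, since the minimax regret game has a saddle point at a fixed sample size. It is also worthless for least squares estimation, because the inverse of the information matrix is convex.

In this paper we determine how much the lottery can be worth when there are many ideas. We keep Gaussian noise with known variance, a single round of experiments, and payoffs that are linear in quality. The menu of final decisions is an arbitrary compact set. The firm may launch any subset of its ideas, pick one, rank them, or divide a budget among them.

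Our main result is that the largest saving in data, over all menus with $K$ ideas, is a factor of

$$(2+o(1))\log K .$$

The upper bound (Proposition 1) holds with an explicit constant for every $K$. It covers all linear Gaussian experiments, including those that expose users to combinations of ideas, and its proof uses only Gaussian priors. The matching example (Proposition 2) uses only separate A/B tests and a fixed cap on the total number of users. Savings of order $\log K$ are familiar from adaptive experiments that discard losers as data arrive (Even-Dar et al., 2006). Here all sample sizes are drawn before any outcome is seen.

We also identify an optimal lottery. Suppose the firm divides a resource among very many ideas, with returns to scale slightly below one. In the limit, a design is minimax only if its sample sizes are distributed as the square of a Gaussian variable (Proposition 3). This gives a many-idea counterpart, in asymptotic form, to the saddle point in Azevedo et al. (2021). Proposition 4 gives the optimal budget when users are costly.

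Section 2 sets up the model, Section 3 states the results, and Section 4 illustrates them. Section 5 concludes. The appendix contains all proofs.

## 2 Model

### 2.1 The Model

The ideas have unknown qualities $\delta\in\mathbb R^K$. The firm chooses $x$ from a compact *menu* $A\subset\mathbb R^K$ with at least two points, and earns $x\cdot\delta$. A firm that knew $\delta$ would earn

$$h(\delta):=\max_{x\in A}x\cdot\delta .$$

The single-idea problem is $A=\{0,1\}$.

An experiment is a positive semidefinite information matrix $J$. It produces the signal $Y\sim\mathcal N(J\delta,J)$. *Separate tests*, with $n_i\in\mathbb R_+$ users for idea $i$ and noise variance $\sigma^2$ per user, correspond to $J=\operatorname{diag}(n_1,\dots,n_K)/\sigma^2$. A user whose outcome measures a combination $z\cdot\delta$ adds $zz^\top/\sigma^2$ to $J$.

A *design* is a random matrix $J$ whose mean $\bar J$ is finite and nonsingular. It is *fixed* if $J=\bar J$ with probability one. The firm sees $J$ and $Y$ and then chooses $x$, possibly with further randomization. The regret of the design is

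$$R(A,J):=\inf_{\text{rules}}\ \sup_{\delta\in\mathbb R^K}\ \mathbb E\,[\,h(\delta)-x\cdot\delta\,].$$

The expectation includes the draw of $J$. Thus nature knows the firm's lottery but not its realization. Since $h$ is positively homogeneous, $R(A,tJ)=R(A,J)/\sqrt t$ for $t>0$.

### 2.2 Related Literature

Minimax regret sample sizes go back to Bross (1950) and Somerville (1954). Manski and Tetenov (2016), Hu et al. (2024), and Joo (2025) study several treatments or groups with nonrandom sample sizes. The closest result for general menus is by Maiti, Xu, and Jamieson (2026). In linear bandits, they characterize the sample complexity of fixed designs, up to constants, through a Gaussian width. The inequality $R(A,\bar J)\le w$ below is a standard bound of this kind. Our contribution is to show that random designs can fall far below the Gaussian width, and to determine how far.

Bayesian experimenters have no need to randomize (Kasy, 2016). Minimax arguments for randomization, such as Wu (1981), Banerjee et al. (2020), and Waite and Woods (2022), mainly concern unknown unit effects or a misspecified model. Our model is correctly specified. The gain comes from the nonconcavity in the value of information studied by Radner and Stiglitz (1984). For a known prior, Frazier and Powell (2010) and Azevedo et al. (2020) show that this nonconcavity can make it best to test only some ideas.

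Two devices in the proofs are borrowed. Controlling a trace potential by the Golden–Thompson inequality follows Ahlswede and Winter (2002). Measuring a small random subset of ideas precisely appears in best-arm algorithms such as that of Hassidim et al. (2020).

### 2.3 Notation and the Saving from Randomization

Throughout, $Z$ is a standard Gaussian vector, $\Phi$ is the standard Gaussian distribution function, and $u_+=\max(u,0)$. Define

$$V(\Sigma):=\mathbb E\,h(\Sigma^{1/2}Z).$$

This is the value of perfect information under the prior $\mathcal N(0,\Sigma)$. It is nonnegative, and by Jensen's inequality it is nondecreasing in the positive semidefinite order.

The *Bayes regret* of a design under a prior is $\mathbb Eh(\delta)-\mathbb Eh(m)$, where $m$ is the posterior mean. It never exceeds $R(A,J)$.

For separate tests with $\sigma=1$, let $r_{\rm ran}(A)$ be the infimum of $R(A,J)$ over designs with $\mathbb E\sum_i n_i\le K$. Let $r_{\rm fix}(A)$ be the infimum over those that are fixed. With $n$ users per idea and general $\sigma$, both are multiplied by $\sigma/\sqrt n$. The *saving*

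$$S(A):=\big(r_{\rm fix}(A)/r_{\rm ran}(A)\big)^2$$

is therefore the factor by which a firm that cannot randomize must enlarge its sample.

## 3 Main Results

### 3.1 A Bound for Every Menu

Let

$$\rho_K:=\inf_{z>0}\frac{\sqrt{2\log K+8z+4}}{1-e^{-z}}.$$

Taking $z=\log\log K$ shows that $\rho_K^2=2\log K+O(\log\log K)$.

**Proposition 1** (Limit to Randomization). *For every menu $A$ and every design $J$, with $w:=V(\bar J^{-1})$,*

$$R(A,\bar J)\ \le\ w\ \le\ \rho_K\,R(A,J).$$

*The second inequality remains true if $R(A,J)$ is replaced by the supremum of the design's Bayes regret over centered Gaussian priors. In particular, the fixed design $\rho_K^2\bar J$ is at least as good as $J$, and $S(A)\le\rho_K^2$.*

The difficulty is that no single Gaussian prior need be hard for all designs. If qualities are independent and the firm wants just one good idea, it does almost perfectly by testing a small fraction of many ideas very precisely.

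The proof builds a random sequence of priors from the design itself. Given $J$, the posterior mean under a Gaussian prior is again Gaussian. We rescale its distribution, use it as the next prior, and draw a fresh $J$. The regrets along this sequence telescope. When the scale factors have a suitable gamma distribution, we can bound how long the sequence lasts using only $\bar J$.

### 3.2 The Bound Is Attained

Let $p>2$ and $q=p/(p-1)$. Consider a firm that implements idea $i$ at intensity $x_i$, subject to a budget with a linear cost and a charge for concentration:

$$A_K:=\{x\ge0:\ \|x\|_1+\Lambda\|x\|_q\le1\},\qquad p=(\log K)^{3/4},\quad \Lambda=(\log K)^3 .$$

**Proposition 2** (Largest Saving). *As $K\to\infty$,*

$$r_{\rm fix}(A_K)\sim\sqrt{2\log K}\qquad\text{and}\qquad r_{\rm ran}(A_K)\to1 .$$

*The second limit is attained by designs with $\sum_i n_i\le K$ for every realization. Consequently,*

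$$\sup_{A\subset\mathbb R^K}S(A)=(2+o(1))\log K .$$

Against a fixed design, nature hides a group of good ideas just below the largest of $K$ noise terms. A random design tests some of them precisely. Because the charge for concentration is mild, finding some is almost as good as finding all.

### 3.3 Minimax Regret with Decreasing Returns

The menu $A_K$ is chosen to be extreme, but unbounded savings also arise in a standard allocation problem. The firm has $K$ units of a resource. Giving $e_i$ units to idea $i$ yields $\delta_ie_i^\alpha$, where $\alpha<1$. Put $p=1/(1-\alpha)$, so that $q=1/\alpha$. Measuring payoffs per unit of resource gives the menu

$$D_{K,p}:=\{x\ge0:\ K^{1/p}\|x\|_q\le1\},\qquad h(\delta)=\Big(\frac1K\sum_i(\delta_i)_+^p\Big)^{1/p}.$$

Define a prior $G_p$ as follows. Nature draws $\beta>0$ with density $\beta^2e^{-\beta}/2$. Given $\beta$, qualities are independent and Gaussian, with mean $p/\beta$ and standard deviation $p^{1/10}$.

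**Proposition 3** (Chi-Square Sample Sizes). *Let $p\to\infty$ with $K\ge p^{4p}$. Consider separate tests with $\sigma=1$ and $\mathbb E\sum_i n_i\le K$.*

1. *We have $r_{\rm ran}(D_{K,p})\to1$, and the limit is attained with $\sum_i n_i\le K$ for every realization. In contrast, $r_{\rm fix}(D_{K,p})\ge0.07\sqrt p$ for large $p$.*
2. *The prior $G_p$ is asymptotically least favorable: under it, every design has Bayes regret at least $1-o(1)$.*
3. *Along any sequence of designs whose regret tends to $1$, the sample size of a uniformly chosen idea converges in distribution to $\chi^2_1$.*

The design we construct gives each idea an independent $\chi_1^2$ sample size, plus additions that use a vanishing share of the budget. The same construction serves for Proposition 2.

Finally, suppose that each user costs $c$, and that the firm minimizes maximum regret plus expected cost.

**Proposition 4** (Optimal Budget). *For separate tests and any menu, let $r$ be $r_{\rm ran}(A)$ or $r_{\rm fix}(A)$, according to whether the firm may randomize. The optimal expected number of users per idea is*

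$$n^*=\Big(\frac{r\sigma}{2cK}\Big)^{2/3},$$

*and the infimum of regret plus cost is $3cKn^*$. Ruling out randomization multiplies both by $S(A)^{1/3}$. The supremum of this factor over menus is asymptotic to $(2\log K)^{1/3}$.*

For one idea, $r\approx0.17$, and the formula returns the sample size $0.193(\sigma/c)^{2/3}$ in Azevedo et al. (2021).

## 4 Illustrative Numerical Example

To see where the chi-square distribution comes from, consider the setting of Proposition 3 and let sample sizes have limiting distribution $\nu$. Appendix A.4 shows that, given $\beta$, the limiting Bayes regret is at least

$$-\frac1\beta\log\ell_\nu(\beta),\qquad\text{where}\quad \ell_\nu(\beta):=\int e^{-\beta^2/(2n)}\,\nu(dn).\tag{1}$$

The integrand, taken to be zero at $n=0$, plays the role of a production function. It is convex and then concave in $n$. Large $\beta$ rewards concentration, and small $\beta$ punishes neglect.

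**Table 1: The regret bound (1) for four designs with the same budget.**

| Design | $\beta=0.5$ | $\beta=1$ | $\beta=2$ | $\beta=4$ | $\beta=16$ |
|---|---|---|---|---|---|
| All ideas, size 1 | 0.25 | 0.50 | 1.00 | 2.00 | 8.00 |
| Half of the ideas, size 2 | 1.51 | 0.94 | 0.85 | 1.17 | 4.04 |
| A tenth of the ideas, size 10 | 4.63 | 2.35 | 1.25 | 0.78 | 0.94 |
| Chi-square sizes | 1.00 | 1.00 | 1.00 | 1.00 | 1.00 |

Each of the first three designs fails for some $\beta$. The saddle point rests on two classical integrals:

$$\mathbb E\,e^{-\beta^2/(2\chi)}=e^{-\beta}\quad(\chi\sim\chi_1^2,\ \beta\ge0),\qquad\quad\int_0^\infty\beta\,e^{-\beta^2/(2n)}\,d\beta=n.\tag{2}$$

The first makes nature indifferent among values of $\beta$. The second shows that a mixture of these production functions is exactly linear, which makes the firm indifferent among sample sizes.

The chi-square design is very unequal. The most heavily tested tenth of the ideas receives about 44% of the users, and the least tested half receives about 7%.

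These numbers describe a limit. Our proofs of Propositions 2 and 3 need extremely large $K$, and we do not claim comparable savings for a moderate number of ideas.

## 5 Conclusion

In one round of Gaussian experiments with linear payoffs, randomizing the design can reduce the data needed for a given maximum regret by a factor of $(2+o(1))\log K$, and by no more. Gaussian priors establish the limit for every decision problem. When very many ideas compete for a resource with nearly constant returns, a mixture of Gaussian priors is asymptotically least favorable, and the firm should answer it with chi-square sample sizes.

## A Proofs

### A.1 Proof of Proposition 1

We use the Golden–Thompson inequality: $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for real symmetric $X,X'$ (Golden, 1965; Thompson, 1965).

Fix $\gamma>0$ and put $\lambda=\gamma^2/2$. For positive definite $\Sigma,J$ and $a>0$, define

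$$T(\Sigma,a,J):=\Sigma(\Sigma+a^2J^{-1})^{-1}\Sigma,\qquad\Psi(\Sigma):=\operatorname{tr}(\Sigma^2e^{\lambda\Sigma}).$$

Note that $0\prec T(\Sigma,a,J)\preceq\Sigma$.

**Lemma 1.** *If $a$ has density $\gamma^2ae^{-\gamma a}$ on $(0,\infty)$, then for fixed $\Sigma$ and $J$,*

$$\mathbb E\big[e^{\gamma a}\,\Psi(T(\Sigma,a,J))\big]\le\operatorname{tr}(J\Sigma^2e^{\lambda\Sigma}).$$

*Proof.* Let $Q=\Sigma^{-1}$ and $P=QJ^{-1}Q$, so that $T=(Q+a^2P)^{-1}$. Substitute $t=a^2$ and expand the exponential. The left side becomes

$$\sum_{j\ge0}\frac{\lambda^{j+1}}{j!}\int_0^\infty\operatorname{tr}(Q+tP)^{-j-2}\,dt .$$

A positive definite $X$ satisfies $X^{-j-2}=\int_0^\infty s^{j+1}e^{-sX}ds/(j+1)!$. By Golden–Thompson,

$$\int_0^\infty\operatorname{tr}e^{-s(Q+tP)}\,dt\le\int_0^\infty\operatorname{tr}(e^{-sQ}e^{-stP})\,dt=\frac1s\operatorname{tr}(e^{-sQ}P^{-1}).$$

All integrands are nonnegative, and $P^{-1}=\Sigma J\Sigma$. Hence

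$$\int_0^\infty\operatorname{tr}(Q+tP)^{-j-2}\,dt\le\frac{\operatorname{tr}(Q^{-j-1}P^{-1})}{j+1}=\frac{\operatorname{tr}(J\Sigma^{j+3})}{j+1}.$$

Summing over $j$ gives the bound $\operatorname{tr}\big(J\Sigma^2(e^{\lambda\Sigma}-I)\big)$. The lemma follows because $\operatorname{tr}(J\Sigma^2)\ge0$. □

*Proof of Proposition 1.*

**Part 1: Fixed designs.** Under $\bar J$, the least squares estimate is $\delta+\xi$ with $\xi\sim\mathcal N(0,\bar J^{-1})$. Let $\hat x$ be optimal for this estimate and $x^*$ for $\delta$. Then

$$h(\delta)-\hat x\cdot\delta\le(\hat x-x^*)\cdot\xi\le h(\xi)-x^*\cdot\xi .$$

Taking expectations gives $R(A,\bar J)\le w$.

**Part 2: Reduction.** Let $r$ be the supremum of the Bayes regret of $J$ over centered Gaussian priors. We must show that $w\le\rho_Kr$, and may assume $r<\infty$.

Replacing $J$ by $J+\varepsilon I$ adds information and so cannot raise $r$. Also, $w$ is continuous as $\varepsilon\to0$. We may therefore assume that $J$ is positive definite. Changing variables to $\bar J^{1/2}\delta$ and $\bar J^{-1/2}x$, we may also assume $\bar J=I$, so that $w=V(I)$.

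Under the prior $\mathcal N(0,\Sigma/a^2)$, the posterior mean given $J$ has distribution $\mathcal N(0,T(\Sigma,a,J)/a^2)$. By homogeneity of $h$,

$$V(\Sigma)-\mathbb E_J\,V(T(\Sigma,a,J))\le ra\qquad\text{for all }\Sigma\succ0,\ a>0.\tag{3}$$

**Part 3: The sequence of priors.** Let $J_1,J_2,\dots$ be copies of $J$, and let $a_1,a_2,\dots$ have the density in Lemma 1, all independent. Set

$$\Sigma_0=I,\qquad\Sigma_k=T(\Sigma_{k-1},a_k,J_k),\qquad t_k=a_1+\dots+a_k .$$

By (3), $V(\Sigma_k)+rt_k$ is a submartingale, and $0\le V(\Sigma_k)\le w$. By Lemma 1 and $\mathbb EJ=I$, the process $e^{\gamma t_k}\Psi(\Sigma_k)$ is a nonnegative supermartingale that starts at $Ke^\lambda$.

Fix $z>0$. Let $t^*=(\log K+\lambda+4z)/\gamma$, and let $\tau$ be the first $k$ with $t_k\ge t^*$. The $t_k$ are distributed as the even-numbered points of a Poisson process of rate $\gamma$. Since $t_\tau$ is at most the second point after $t^*$, we have $\mathbb Et_\tau\le t^*+2/\gamma$.

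Write $\|\Sigma\|$ for the operator norm. Optional stopping for the supermartingale gives

$$\mathbb E\|\Sigma_\tau\|^2\le\mathbb E\Psi(\Sigma_\tau)\le Ke^{\lambda-\gamma t^*}=e^{-4z}.$$

Since $V(\Sigma)\le\|\Sigma\|^{1/2}w$, Jensen's inequality gives $\mathbb EV(\Sigma_\tau)\le e^{-z}w$.

Now stop the submartingale at $\min(\tau,k)$ and let $k\to\infty$, using bounded and monotone convergence. We obtain $w\le\mathbb EV(\Sigma_\tau)+r\,\mathbb Et_\tau$. Therefore

$$(1-e^{-z})\,w\le r\Big(\frac{\log K+4z+2}{\gamma}+\frac\gamma2\Big).$$

Choose $\gamma=\sqrt{2\log K+8z+4}$ and minimize over $z$. The remaining claims follow from $r\le R(A,J)$ and scaling. □

### A.2 The Chi-Square Design

This section proves the upper bound shared by Propositions 2 and 3.

**Lemma 2.** *Let $A$ be $A_K$, or $D_{K,p}$ with $K\ge p^{4p}$. With $\sigma=1$, there is a design of separate tests such that $\sum_in_i\le K$ always and $R(A,J)\le1+o(1)$ as $p\to\infty$.*

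*Proof.* Both menus have the form $\{x\ge0:C(x)\le1\}$, where $C(x)=\kappa\|x\|_1+\Lambda\|x\|_q$. For $A_K$ we have $\kappa=1$. For $D_{K,p}$ we have $\kappa=0$ and $\Lambda=K^{1/p}$. In both cases, for large $p$,

$$C(x)\ge\|x\|_1,\qquad\Lambda\ge p^4,\qquad p^{10}\le K\le\Lambda^p\exp(p^{4/3}).\tag{4}$$

Every $x\in A$ also satisfies $\|x\|_2\le\|x\|_q\le1/\Lambda$. All error terms below depend on $p$ only.

We first bound the effect of noise. Let $|Z|$ be the vector of absolute values and $\omega=\sqrt2\,p^{2/3}$. Hölder's inequality gives $h(|Z|)\le\omega+\|(|Z|-\omega)_+\|_p/\Lambda$. Moreover, $\mathbb E(|Z_1|-\omega)_+^p\le e^{-\omega^2/2}\,\mathbb E|Z_1|^p\le e^{-\omega^2/2}p^{p/2}$. By (4),

$$\big(\mathbb E\,h(|Z|)^p\big)^{1/p}\le\omega+\sqrt p\le3p^{2/3}.\tag{5}$$

**Part 1: The design.** Put $v=p^{1/10}$ and $U=p^{9/10}$. For each idea, draw $\chi_i\sim\chi^2_1$ and a Bernoulli variable $I_i$ with mean $p^{-3}$, all independent. Set

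$$n_i=\chi_i+2/v+p^2I_i .$$

Then $\mathbb En_i=1+o(1)$. We enforce the exact budget in Part 6.

Split the users of idea $i$ into a *main* sample of size $\chi_i$, a *rough* sample and a *validation* sample of size $1/v$ each, and a *precise* sample of size $p^2I_i$. All are collected at the same time.

If $I_i=1$, write the precise estimate as $\theta_i=\delta_i+\zeta_i$. Discard the other three estimates and simulate them afresh with mean $\theta_i$. If $I_i=0$, draw $\zeta_i\sim\mathcal N(0,p^{-2})$, add it to all three estimates, and again put $\theta_i=\delta_i+\zeta_i$.

The vector $\zeta$ is $\mathcal N(0,p^{-2}I)$ and independent of the $\chi_i$ and $I_i$. Conditional on $\theta$, the firm thus has three independent unbiased estimates of each $\theta_i$, and it sees $\theta_i$ exactly when $I_i=1$.

The regrets of any action at $\delta$ and at $\theta$ differ by at most $2h(|\zeta|)$, whose mean is $o(1)$ by (5). It suffices to bound regret at a fixed $\theta$, uniformly in $\theta$. Write the rough and main estimates as

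$$\tilde\theta_i=\theta_i+\Delta_i,\quad\Delta_i\sim\mathcal N(0,v),\qquad\quad X_i=\theta_i+\xi_i,\quad\xi_i\mid\chi_i\sim\mathcal N(0,1/\chi_i).$$

**Part 2: The implementation rule.** For a level $b>0$, put $u_i=\theta_i-\kappa b$ and $\tilde u_i=\tilde\theta_i-\kappa b$. When $\tilde u_i>U$, put $\beta_i=(p-1)/\tilde u_i$. Define the observable weights

$$y_i=\begin{cases}p^3I_i\,(u_i)_+^{p-1}&\text{if }\tilde u_i\le U,\\[3pt]\tilde u_i^{\,p-1}\exp\{\beta_i(X_i-\tilde\theta_i)-\beta_i^2/\chi_i+\beta_i\}&\text{if }\tilde u_i>U.\end{cases}$$

Let $x(b)=y/C(y)$, with $x(b)=0$ if $y=0$. The firm forms a list of candidates:

- the action $0$;
- an action $x^0$ that is optimal for $\tilde\theta$;
- the actions $x(b)$, for positive multiples $b$ of $1/p$ with $|b-h(\tilde\theta)|\le p+1$.

It implements the candidate that does best on the validation sample.

There are $O(p^2)$ candidates. They are independent of the validation noise and have Euclidean norm at most $1/\Lambda$. By the argument in Part 1 of A.1 and the usual bound on a maximum of Gaussian variables, validation loses $O(\Lambda^{-1}\sqrt{v\log p})=o(1)$ in expectation relative to the best candidate. It remains to show that the best candidate has expected regret at most $1+o(1)$.

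**Part 3: One idea.** Fix $b$ and drop the subscript $i$. We can write $y=\bar u^{\,p-1}W$, where

$$\begin{aligned}&\bar u=u_+,&&W=p^3I&&\text{if }\tilde u\le U,\\&\bar u=\tilde u\,e^{-\Delta/\tilde u},&&W=\exp(\beta\xi-\beta^2/\chi+\beta)&&\text{if }\tilde u>U.\end{aligned}$$

In both cases $\bar u\ge u_+$, since $e^{-t}\ge1-t$. In the second case, (2) gives

$$\mathbb E[W^s\mid\Delta]=\exp\big\{\beta\big(s-\sqrt{s(2-s)}\big)\big\},\qquad1\le s\le2 .$$

Thus $\mathbb E[W\mid\Delta]=1$ in both cases. Using $\sqrt{q(2-q)}\ge q(2-q)$ and $\beta(q-1)=1/\tilde u$, we also get

$$\begin{aligned}&\mathbb E[W^q\mid\Delta]=p^{3/(p-1)},&&\mathbb E[W^2\mid\Delta]=p^3&&\text{if }\tilde u\le U,\\&\mathbb E[W^q\mid\Delta]\le e^{q/\tilde u},&&\mathbb E[W^2\mid\Delta]=e^{2\beta}&&\text{if }\tilde u>U.\end{aligned}\tag{6}$$

Let $B(y,u)=u_+^p/p+y^q/q-yu$, which is nonnegative by Young's inequality. We claim that, uniformly in $u\in\mathbb R$,

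$$\mathbb E\,B(y,u)\le(1+o(1))\,u_+^{p-1}+\exp(-p^{3/2}/8).\tag{7}$$

To prove this, start from

$$\mathbb E[B(y,u)\mid\Delta]=B(\bar u^{\,p-1},u)+\bar u^{\,p}\,\big(\mathbb E[W^q\mid\Delta]-1\big)/q.\tag{8}$$

Let $M=\max(|u|,U)$. Call $\Delta$ *typical* if $|\Delta|\le Mp^{-1/10}$.

Suppose $\Delta$ is typical and $\tilde u\le U$. Then $u\le2U$. The first term of (8) is zero, and the second is $u_+^{p-1}\,O(U\log p/p)=o(1)\,u_+^{p-1}$.

Suppose $\Delta$ is typical and $\tilde u>U$. Then $u>U/2$ and $\Delta/\tilde u=o(1)$. Since $e^{-t}-1+t\le t^2$ for $|t|\le1$,

$$0\le\bar u-u\le\Delta^2/U,\qquad\text{and hence}\qquad\bar u^{\,p-1}\le u^{p-1}e^{2p\Delta^2/U^2}.$$

The first term of (8) is at most $\bar u^{\,p-1}(\bar u-u)$. By (6), the second is at most $(1+o(1))\,\bar u^{\,p-1}$.

So for all typical $\Delta$, (8) is at most

$$u_+^{p-1}\,e^{2p\Delta^2/U^2}\big(1+o(1)+\Delta^2/U\big).$$

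Because $pv/U^2\to0$ and $v/U\to0$, this has expectation $(1+o(1))u_+^{p-1}$.

For arbitrary $\Delta$, we have $\bar u\le Me^{2|\Delta|/U}$, $B(y,u)\le2|u|^p+2y^q$, and $\mathbb E[W^q\mid\Delta]\le2$. Hence (8) is at most $6M^pe^{2p|\Delta|/U}$. The probability that $\Delta$ is not typical is at most $2\exp(-M^2p^{-3/10}/2)$. By Cauchy–Schwarz, that event contributes at most

$$12M^p\exp\big(4p^{3/10}-M^2p^{-3/10}/4\big).$$

For large $p$ this is below $\exp(-p^{3/2}/8)$ for every $M\ge U$. This proves (7).

**Part 4: The right level.** If $h(\theta)\le1$, the candidate $0$ has regret at most $1$. Otherwise, let $b$ be the largest multiple of $1/p$ that does not exceed $h(\theta)$. This level is nonrandom given $\theta$, and $b\ge1/2$.

Put $H=\|u_+\|_p$. An optimal action $x^*$ satisfies $bC(x^*)\le x^*\cdot\theta$. Thus $\Lambda b\|x^*\|_q\le x^*\cdot u\le H\|x^*\|_q$, which gives $H\ge\Lambda b$.

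Let $\mathcal B=\sum_iB(y_i,u_i)$. By Young's inequality,

$$y\cdot\theta=\kappa b\|y\|_1+\frac{H^p}p+\frac{\|y\|_q^q}q-\mathcal B\ \ge\ \kappa b\|y\|_1+H\|y\|_q-\mathcal B\ \ge\ b\,C(y)-\mathcal B .$$

Therefore, when $y\ne0$,

$$h(\theta)-x(b)\cdot\theta\le\frac1p+\frac{\mathcal B}{C(y)}.\tag{9}$$

Define

$$C^*:=C(u_+^{p-1})=\sum_i(u_i)_+^{p-1}\big(\kappa+\Lambda(u_i)_+/H\big).$$

We have $C^*\ge\sum_i(u_i)_+^{p-1}$ and $C^*\ge\Lambda H^{p-1}\ge(\Lambda/2)^p$. Summing (7) and using the upper bound on $K$ in (4),

$$\mathbb E\,\mathcal B\le(1+o(1))\,C^*.\tag{10}$$

**Part 5: The denominator.** Let $\pi_i$ be the $i$th summand of $C^*$ divided by $C^*$. Then $\sum_i\pi_i=1$ and $\pi_i\le2((u_i)_+/H)^{p-1}$. Since $\|y\|_q\ge y\cdot u_+/H$ and $\bar u_i\ge(u_i)_+$,

$$C(y)\ge C^*\sum_i\pi_iW_i .$$

Conditional on the vector $\Delta$, the $W_i$ are independent with mean one. The conditional variance of the sum is at most $\max_i\pi_i\operatorname{Var}(W_i\mid\Delta)$. There are two kinds of ideas.

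- If $u_i<H/10$, then $\pi_i\le20\cdot10^{-p}$. By (6), $\operatorname{Var}(W_i\mid\Delta)\le e^p$.
- At most $10^p$ ideas have $u_i\ge H/10$, and these have $u_i\ge p^4/20$. Except with probability $2\cdot10^p\exp(-p^{3/2}/2)$, all of their $\Delta_i$ are typical. In that case $\tilde u_i>U$ and $\beta_i=O(p^{-3})$, so (6) gives $\operatorname{Var}(W_i\mid\Delta)=O(p^{-3})$.

By Chebyshev's inequality, $C(y)\ge(1-p^{-1/2})C^*$ except with probability $O(p^{-2})$. In addition, $|h(\tilde\theta)-h(\theta)|\le h(|\Delta|)$. By (5) and Markov's inequality, $x(b)$ is on the list except with probability $O(p^{-2})$.

When neither exception occurs, use the candidate $x(b)$. By (9), (10), and $\mathcal B\ge0$, this contributes at most $1+o(1)$ to expected regret. Otherwise use $x^0$, whose regret is at most $2h(|\Delta|)$. By (5) and Cauchy–Schwarz, this contributes $O(\sqrt v\,p^{2/3}p^{-1})=o(1)$.

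**Part 6: The budget.** Each $n_i$ has variance $O(p)$. So the average sample size exceeds its mean by more than $1/p$ with probability $O(p^3/K)$. On that event, use $n_i=1$ for all $i$ and the least squares rule instead. Regret is nonnegative, so by (4) and (5) this change adds $o(1)$.

The total is now at most $(1+o(1))K$ for every realization. Scaling all sample sizes to meet the budget $K$ multiplies $R$ by $1+o(1)$. □

### A.3 Proof of Proposition 2

*Proof.* Put $\gamma=\sqrt{2\log K}$ and fix $\eta\in(0,1/2)$. Take any fixed design with $\sum_in_i\le K$. At least $\eta K/2$ ideas have $n_i\le1+\eta$. Give each such idea, independently, the quality

$$d=(1-2\eta)\gamma/\sqrt{1+\eta}\qquad\text{with probability}\quad K^{\eta^2-1},$$

and quality zero otherwise. All other ideas have quality zero. The estimates below are uniform over designs.

With probability tending to one, the number $k$ of good ideas is at least $K^{\eta^2/2}$. Spreading the budget evenly over them gives

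$$h(\delta)\ge\frac d{1+\Lambda k^{-1/p}}=(1-o(1))\,d,$$

because $k^{1/p}\ge\exp(\eta^2(\log K)^{1/4}/2)$. As $h\ge0$, it follows that $\mathbb Eh(\delta)\ge(1-o(1))d$.

For an idea with $n_i\le1+\eta$, the t-statistic has unit variance. Its mean is zero if the idea has quality zero, and $\mu_i=d\sqrt{n_i}\le(1-2\eta)\gamma$ if the idea is good. The probability that any of these statistics exceeds $\gamma$ is at most

$$K\Phi(-\gamma)+K^{\eta^2}\Phi(-2\eta\gamma)\to0 .$$

If none does, the posterior odds that idea $i$ is good are at most

$$2K^{\eta^2-1}e^{\mu_i\gamma-\mu_i^2/2}=2K^{\eta^2}e^{-(\gamma-\mu_i)^2/2}\le2K^{-3\eta^2}.$$

Posterior means always lie in $[0,d]$, and $\|x\|_1\le1$ on $A_K$. So the firm's expected payoff is $o(d)$. Letting $\eta\to0$ gives $r_{\rm fix}(A_K)\ge(1-o(1))\gamma$. In the other direction,

$$r_{\rm fix}(A_K)\le V(I)\le\mathbb E\max_i(Z_i)_+\le(1+o(1))\gamma .$$

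Lemma 2 gives $r_{\rm ran}(A_K)\le1+o(1)$. Proposition 1 gives $r_{\rm ran}(A_K)\ge r_{\rm fix}(A_K)/\rho_K\to1$. Thus $S(A_K)\sim2\log K$, while $S(A)\le\rho_K^2$ for every menu. □

### A.4 Proof of Proposition 3

*Proof.* Lemma 2 gives the upper bound on $r_{\rm ran}$.

**Part 1: Fixed designs.** Under the prior $\mathcal N(0,J^{-1})$, the posterior mean is $\mathcal N(0,J^{-1}/2)$. The Bayes regret is therefore $(1-2^{-1/2})V(J^{-1})$.

At least $K/2$ ideas have $n_i\le2$. For large $p$, the expected number of these with $Z_i\ge\sqrt p$ is at least $2Ke^{-p}$, which tends to infinity. With probability tending to one there are at least $Ke^{-p}$ of them, and then $h(J^{-1/2}Z)\ge e^{-1}\sqrt{p/2}$. The bound on $r_{\rm fix}$ follows from $(1-2^{-1/2})/(e\sqrt2)>0.076$.

**Part 2: Bayes regret given $\beta$.** Take any sequence of designs that meet the expected budget. Let $\nu_p$ be the distribution of the sample size of a uniformly chosen idea. Its mean is at most one, so every subsequence has a further subsequence along which $\nu_p$ converges weakly to some $\nu$ with mean at most one. We work along such a subsequence.

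Fix $\beta$ and let $s=p^{1/10}$. Given $\beta$ and the sample sizes, the posterior mean $m_i$ is Gaussian with mean $p/\beta$ and variance $s^2-1/(n_i+s^{-2})$. Jensen's inequality and $(1+t/p)_+^p\le e^t$ give

$$\mathbb Eh(m)\le\frac p\beta\Big(e^{\beta^2s^2/2}\,\ell_p(\beta)\Big)^{1/p},\qquad\ell_p(\beta):=\int\exp\Big(\frac{-\beta^2}{2(n+s^{-2})}\Big)\nu_p(dn).$$

The integrand in (1) is bounded and uniformly continuous, so $\ell_p(\beta)\to\ell_\nu(\beta)$.

We next bound $\mathbb Eh(\delta)$ from below. Gaussian concentration implies that an $l$-Lipschitz function of $Z$ deviates from its mean by $O(l\sqrt p)$ in $L^p$ (Boucheron et al., 2013, Theorem 5.6). Since $h$ is $p^{-4}$-Lipschitz,

$$\mathbb Eh(\delta)\ge\big(\mathbb E(\delta_1)_+^p\big)^{1/p}-o(1).$$

Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $s^4/p\to0$,

$$\mathbb E\Big(1+\frac{\beta sZ_1}p\Big)_+^p\ \ge\ e^{-4\beta^4s^4/p}\,\mathbb E\big[e^{\beta sZ_1};\,|Z_1|\le2\beta s\big]\ =\ e^{\beta^2s^2/2-o(1)}.$$

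So the Bayes regret given $\beta$ is at least

$$\frac p\beta\,e^{\beta^2s^2/(2p)}\Big(e^{-o(1)/p}-\ell_p(\beta)^{1/p}\Big)-o(1).$$

This converges to $-\beta^{-1}\log\ell_\nu(\beta)$, possibly $+\infty$, which proves (1).

**Part 3: Averaging over $\beta$.** Revealing $\beta$ can only help the firm. By Fatou's lemma, the lower limit of the Bayes regret under $G_p$ is at least

$$-\frac12\int_0^\infty\beta e^{-\beta}\log\ell_\nu(\beta)\,d\beta=1-\frac12\int_0^\infty\beta e^{-\beta}\log\big(e^\beta\ell_\nu(\beta)\big)\,d\beta .$$

Apply Jensen's inequality with the probability density $\beta e^{-\beta}$, and then (2). The last expression is at least

$$1-\frac12\log\int_0^\infty\beta\,\ell_\nu(\beta)\,d\beta=1-\frac12\log\int n\,\nu(dn)\ \ge\ 1 .$$

This proves claim 2 and completes claim 1.

If the regret of the designs tends to one, both of the last two inequalities are equalities. Then $e^\beta\ell_\nu(\beta)$ is constant and equal to one. By (2) and uniqueness of the Laplace transform of $1/n$, the distribution $\nu$ is $\chi_1^2$. This holds for every subsequential limit, which proves claim 3. □

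### A.5 Proof of Proposition 4

*Proof.* The expected cost of a design does not depend on $\delta$. By scaling, the firm minimizes $r\sigma n^{-1/2}+cKn$ over $n>0$. This function is strictly convex. Its first order condition is $r\sigma n^{-1/2}=2cKn$, which gives both formulas. Each is proportional to $r^{2/3}$, and the last claim follows from Proposition 2. □
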